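# Hard Budgets, Few Fronts: Solving Colonel Blotto Games with a Restricted Weaker Player at Integer Budget Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A competitor can often enter only a few contests at once, and can never spend more than it has. Earlier work bounds the cost of the first restriction by relaxing the second. We impose both, in a Colonel Blotto game where ties go to the player with the larger budget. Suppose the weaker player is limited to $K$ contests, or to the independent sets of any matroid, and the stronger player is unrestricted. We determine the exact value and optimal strategies for arbitrary contest values whenever the budget ratio is an integer. A special case solves the classic Colonel Blotto game with arbitrary values at every integer ratio. When the ratio is arbitrary and both players have matroid restrictions, we obtain the exact value under a condition on the solution of a convex program, and two-sided bounds otherwise. The main tool is a coupling theorem that meets a hard budget and a matroid constraint simultaneously.

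## I. Introduction

An attacker can stage only so many operations, and a firm can open only so many markets. Such a competitor must decide where to appear as well as how much to commit. A usable strategy has to respect the limit on locations and the limit on resources in every play of the game.

The Colonel Blotto game models the limit on resources. It has been solved for two contests [1], [2], for equally valued contests [3], and in settings with equal budgets [1], [4]. The General Lotto game, which enforces budgets only on average, is solved for arbitrary values [5], [6]. Perchet, Rigollet and Le Gouic [7] showed that the Lotto solution can be implemented with hard budgets exactly when no contest is too valuable relative to the budget ratio. Bichler and Ghosh [8] recently gave an exact sampler in that regime and an approximation scheme outside it. None of these models limits where a player may appear.

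Paarporn and Marden [9] introduced such a limit. They studied a Lotto game in which one player funds a single contest, proposed bounds on its security values, and treated the case of two funded contests numerically. Since their budgets hold on average, their strategies can spend twice the available resources, or more, in a single play. This leaves the question: *what can a player guarantee when both its budget and its choice of contests are constrained in every play?*

Our main result, Theorem 3.1, answers this question for arbitrary contest values when only the weaker player is restricted, the restriction is a matroid, the budget ratio is an integer, and ties favor the stronger player. The value is the optimum of one concave program, and the optimal marginal distributions are explicit in its solution. For other ratios, and for restrictions on both players, the theorem gives the exact value under a checkable condition and bounds it in all remaining cases.

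The difficulty is to turn marginal distributions into feasible allocations. Theorem 3.2 does this on any matroid. Its analytic input is the joint mixability theorem of Wang and Wang [10], and it extends a reduction used in [7] from the cube to matroid polytopes. It also accommodates bids equal to the opponent's whole budget. Such bids appear in Roberson's solution for equal values [3], and bid caps in Lotto games were studied by Hart [11]. They fall outside the hypotheses of [10], and they account for the role of integer ratios.

## II. Problem formulation

We review the classic game and then add restrictions on where the players may appear. We write $t^+=\max\{t,0\}$, and $\mathrm{Unif}[0,0]$ denotes the point mass $\delta_0$.

### A. Classic Colonel Blotto games

The contests are $\mathcal C=\{1,\dots,C\}$, with values $v_c>0$ summing to one. Player $\mathcal X$ has at least as large a budget as player $\mathcal Y$. We choose units so that $\mathcal Y$ has budget $1$ and $\mathcal X$ has budget $X\ge1$. Thus $X$ is the budget ratio.

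The players simultaneously choose $x,y\in\mathbb R^C_{\ge0}$ with $\sum_c x_c\le X$ and $\sum_c y_c\le1$. Player $\mathcal Y$ receives

$$\pi(x,y)=\sum_c v_c\,\mathbf 1\{y_c>x_c\},\tag{1}$$

and $\mathcal X$ receives $1-\pi$. Ties therefore go to $\mathcal X$, as in [3], [9]. A strategy is a probability distribution over feasible allocations. The following is the known exact result for general values and budgets.

**Theorem 2.1** (Adapted from [7, Cor. 6]). *If $\max_c v_c\le 1/(2X)$, the equilibrium payoff to $\mathcal Y$ is $1/(2X)$, as in the General Lotto game.*

### B. Colonel Blotto games with restricted supports

A *matroid* is a nonempty family $\mathcal M$ of subsets of $\mathcal C$, closed under taking subsets, with the following property: if $I,J\in\mathcal M$ and $|I|<|J|$, then $I\cup\{c\}\in\mathcal M$ for some $c\in J\setminus I$. The basic example consists of the sets of at most $K$ contests. Quotas on disjoint or nested regions also define matroids, as do the forests of a network. The *polytope* of $\mathcal M$ is the convex hull of the indicator vectors $\mathbf 1_I$, $I\in\mathcal M$.

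Give the players matroids $\mathcal M_{\mathcal X},\mathcal M_{\mathcal Y}$, with polytopes $P_{\mathcal X},P_{\mathcal Y}$. Player $\mathcal X$ *occupies* a set $I\in\mathcal M_{\mathcal X}$ and places bids $x_c\ge0$ on it, totaling at most $X$. Player $\mathcal Y$ occupies $J\in\mathcal M_{\mathcal Y}$ and places bids $y_c\ge0$ on it, totaling at most $1$. Bids of zero are allowed. The share of $v_c$ that goes to $\mathcal Y$ is

$$\begin{cases}\mathbf 1\{y_c>x_c\},&c\in I\cap J,\\ 1,&c\in J\setminus I,\\ 0,&c\in I\setminus J,\\ \sigma_c,&c\notin I\cup J,\end{cases}$$

where $\sigma_c\in[0,1]$ is fixed. The rest goes to $\mathcal X$. We call this the *Restricted Blotto game*, and again write $\pi$ for the expected payoff to $\mathcal Y$.

A player is *unrestricted* if it may occupy every subset. An unrestricted $\mathcal X$ loses nothing by occupying all of $\mathcal C$. The payoff is then (1), with the support of $y$ required to lie in $\mathcal M_{\mathcal Y}$. For a limit of $K$ contests, this is the game of [9] with hard budgets.

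The security values are

$$\underline\pi=\sup_{F_{\mathcal Y}}\inf_{F_{\mathcal X}}\pi(F_{\mathcal X},F_{\mathcal Y}),\qquad \overline\pi=\inf_{F_{\mathcal X}}\sup_{F_{\mathcal Y}}\pi(F_{\mathcal X},F_{\mathcal Y}),$$

where $F_{\mathcal X},F_{\mathcal Y}$ range over strategies. Always $\underline\pi\le\overline\pi$. When they agree, we call their common value the *value* of the game.

## III. Results

We state the main theorem and the coupling theorem behind it, and then give explicit solutions and examples.

### A. Main theoretical result

Let $\Omega=\{(p,s):p\in P_{\mathcal Y},\ 0\le s\le p\}$. Here $p_c$ is the probability that $\mathcal Y$ occupies $c$, and $s_c$ is the probability that it bids a positive amount there. Let $q\in P_{\mathcal X}$ list the occupation probabilities of $\mathcal X$. Define

$$\Phi(p,s,q)=\sum_c v_c\Big[q_cs_c+(1-q_c)\big(p_c+\sigma_c(1-p_c)\big)\Big],$$

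$$\lambda(s)=\max\Big\{\max_c v_cs_c,\ \tfrac12\sum_c v_cs_c^2\Big\},$$

and, for $R\ge0$,

$$V(R)=\max_{(p,s)\in\Omega}\Big\{\min_{q\in P_{\mathcal X}}\Phi(p,s,q)-R\,\lambda(s)\Big\}.\tag{2}$$

To describe the dual variables, put $\Lambda_R=\{(a,r)\in\mathbb R^C_{\ge0}\times\mathbb R_{\ge0}:\sum_c a_c+r=R\}$ and

$$\Psi(p,s;q,a,r)=\Phi(p,s,q)-\sum_c a_cv_cs_c-\frac r2\sum_c v_cs_c^2.$$

This continuous function is concave in $(p,s)\in\Omega$ and affine in $(q,a,r)\in P_{\mathcal X}\times\Lambda_R$. Both sets are compact and convex. By the minimax theorem, $\Psi$ has a saddle point, and its value is $V(R)$. We call this a *saddle point at level $R$*.

**Theorem 3.1.** *Consider a Restricted Blotto game with arbitrary contest values, matroid restrictions, and budget ratio $X\ge1$.*

*1) (Integer ratios) If $\mathcal X$ is unrestricted and $X$ is an integer, both players have optimal strategies and the value is*

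$$V(X)=\max_{p\in P_{\mathcal Y}}\Big\{\sum_c v_cp_c-X\max\Big(\max_c v_cp_c,\ \tfrac12\sum_c v_cp_c^2\Big)\Big\}.\tag{3}$$

*2) (Any ratio, both players restricted) If some saddle point at level $X$ satisfies*

$$\sum_c a_c\le\lfloor X\rfloor-1,\tag{4}$$

*both players have optimal strategies and the value is $V(X)$.*

*3) (All instances) It holds that*

$$V(X)\le\underline\pi\le\overline\pi\le V(\lfloor X\rfloor-1).$$

*If $\mathcal X$ is unrestricted, then also $\overline\pi\le V(\lfloor X\rfloor)$.*

The optimal marginals are given in Definition 1 below. Player $\mathcal Y$'s positive bids are uniformly distributed. Player $\mathcal X$ uses uniform bids on the same intervals, together with *blocks*: bids of exactly $1$, which $\mathcal Y$ cannot beat. Apart from a degenerate case, $a_c$ is the probability of a block on $c$, and $r$ is the expected amount that $\mathcal X$ spends on uniform bids. Condition (4) holds if $a=0$, if $r\ge2$, or if $X$ is an integer and $r\ge1$.

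If $\mathcal Y$ is limited to $K\le2$ contests, the quadratic term in (3) never exceeds $\max_c v_cp_c$. In that case (3) is a linear program.

The proof of Theorem 3.1 rests on the following result.

**Theorem 3.2.** *Let $\mathcal M$ be a matroid on $\mathcal C$ with polytope $P$, and let $T\ge1$. Suppose $\alpha,w,\zeta\in\mathbb R^C_{\ge0}$ and $b\in[0,1]^C$ satisfy*

$$\alpha+w+\zeta\in P,\qquad \sum_c\big(\alpha_c+\tfrac12w_cb_c\big)\le T,\qquad \sum_c\alpha_c\le\lfloor T\rfloor-1.$$

*Then there are a random set $I\in\mathcal M$ and random bids $(\xi_c)_{c\in I}$ such that $\sum_{c\in I}\xi_c\le T$ almost surely and, for every $c$,*

$$\Pr(c\in I,\ \xi_c\in\cdot\,)=\alpha_c\delta_1+w_c\,\mathrm{Unif}[0,b_c]+\zeta_c\delta_0.$$

Taking $\alpha=0$ and $T=1$ shows that uniform bids can meet a hard budget and a matroid constraint together whenever they can meet each separately. This fails for general set families. For example, allow only the subsets of $\{1\}$ and of $\{2,3,4\}$, and take $w_c=1/2$, $b_c=1$, $\alpha=\zeta=0$ and $T=1$. The mean total is $1$, so the total would have to equal $1$ almost surely. But whenever contest 1 is occupied, the total is uniform on $[0,1]$.

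Section IV proves Theorem 3.1. The Appendix proves Theorem 3.2 and the corollaries below.

### B. Explicit solutions

The first corollary concerns the classic game. At integer ratios, it removes the hypothesis on values in Theorem 2.1. If $X\ge C$, player $\mathcal X$ blocks every contest and the value is zero.

**Corollary 3.1.** *In the classic Colonel Blotto game (1), with arbitrary values and an integer ratio $X<C$, the value is*

$$\max_{\mu>0}\ \frac{\sum_c\min\{v_c,\mu\}-X\mu}{\max\{1,\rho(\mu)\}},\qquad \rho(\mu)=\frac12\sum_c\min\Big\{\frac{v_c}{\mu},\frac{\mu}{v_c}\Big\}.$$

The next two corollaries allow any real ratio $X\ge1$.

**Corollary 3.2.** *Let $\mathcal X$ be unrestricted and let $\mathcal Y$ be limited to $K\ge1$ contests. Let $\tau\ge0$ be the least number with $\sum_c(1-\tau/v_c)^+\le KX$. If*

$$2X\big(\max_c v_c-\tau\big)\le\sum_c\frac{((v_c-\tau)^+)^2}{v_c},\tag{5}$$

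*then the value is $\frac1{2X}\sum_c(v_c-\tau^2/v_c)^+$.*

When $K\ge C/X$ we have $\tau=0$, and (5) is the hypothesis of Theorem 2.1. Throughout the regime of that theorem, the weaker player can therefore play optimally without ever entering more than $\lceil C/X\rceil$ contests.

**Corollary 3.3.** *Let $v_c=1/C$ and $\sigma_c=\sigma$ for all $c$. Limit the players to $K_{\mathcal X}$ and $K_{\mathcal Y}$ contests, where $2X\le K_{\mathcal X}\le C$ and $2\le K_{\mathcal Y}\le C$. With $\bar p=K_{\mathcal Y}/C$, $\bar q=K_{\mathcal X}/C$ and $\bar s=\min\{\bar p,\bar q/X\}$, the value is*

$$(1-\bar q)\big(\bar p+\sigma(1-\bar p)\big)+\bar q\bar s-\tfrac12X\bar s^2.$$

### C. Worked examples

*The effect of $K$.* For $v=(1/2,1/3,1/6)$ and unrestricted $\mathcal X$, formula (3) gives the following payoffs to $\mathcal Y$.

| | $K=1$ | $K=2$ | $K=3$ |
|---|---|---|---|
| $X=1$ | $1/5$ | $7/18$ | $1/2$ |
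| $X=2$ | $1/11$ | $1/6$ | $1/6$ |

*A classic game outside Theorem 2.1.* For $v=(1/2,3/10,1/5)$ and $X=2$, the value is $6/31$, whereas the Lotto value is $1/4$. Each player draws one contest with probabilities $(19,11,1)/31$. Player $\mathcal X$ blocks its drawn contest, and $\mathcal Y$ abandons its own. Each then splits one unit uniformly at random between its other two contests.

*Integrality cannot be dropped from part 1.* Take two equal contests, $K=1$ and $X=3/2$. By bidding $1$ on a random contest, $\mathcal Y$ secures $1/4=V(1)$, while $V(3/2)=1/8$. The upper bound $V(\lfloor X\rfloor)$ is attained here.

## IV. Establishing the matching bounds

We read marginal distributions off a saddle point, bound the payoff of every deviation against them, and show that they can be played.

### A. The candidate marginals

Fix a saddle point $(p,s;q,a,r)$ at level $R$ and write $\lambda=\lambda(s)$. Set

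$$b_c=\frac{v_cs_c}{\lambda},\qquad z_c=q_c-a_c-rs_c,\qquad \theta_c=v_c\big(z_c^++(1-\sigma_c)(1-q_c)\big),$$

with $b_c=0$ if $\lambda=0$. The definition of $\lambda$ gives

$$0\le b_c\le1,\qquad \tfrac12\sum_c s_cb_c\le1.\tag{6}$$

**Definition 1.** The *saddle marginals at level $R$* assign the following probabilities on contest $c$.

| | absent | bid $0$ | bid $\mathrm{Unif}[0,b_c]$ | bid $1$ |
|---|---|---|---|---|
| $\mathcal Y$ | $1-p_c$ | $p_c-s_c$ | $s_c$ | $0$ |
| $\mathcal X$ | $1-q_c$ | $z_c^+$ | $rs_c$ | $\min\{a_c,q_c\}$ |

**Lemma 4.1.** *The saddle point has the following properties.*

*(i) $a_cv_cs_c=a_c\lambda$ for all $c$, and $r\sum_c v_cs_c^2=2r\lambda$. Moreover, $q$ minimizes $\Phi(p,s,\cdot)$ over $P_{\mathcal X}$, and $V(R)=\Phi(p,s,q)-R\lambda$.*

*(ii) $z_cs_c=z_c^+p_c$ for all $c$, and $p$ maximizes $\theta\cdot p'$ over $p'\in P_{\mathcal Y}$.*

*(iii) The probabilities in each row of Definition 1 sum to one. If $\lambda>0$, then $z_c\ge0$ for all $c$.*

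*Proof.* The pair $(a,r)$ maximizes $\sum_c a_cv_cs_c+\frac r2\sum_c v_cs_c^2$ over the simplex $\Lambda_R$. It therefore puts weight only on terms that attain the maximum defining $\lambda$. The minimization of $\Psi$ over $q$ is separate from this one. This proves (i).

Since $(p,s)$ maximizes $\Psi$ over the convex set $\Omega$, it also maximizes the linearization of $\Psi$ at $(p,s)$, namely

$$(p',s')\mapsto\sum_c v_c\big[z_cs'_c+(1-\sigma_c)(1-q_c)p'_c\big].$$

For fixed $p'$, the maximum over $0\le s'\le p'$ is $\theta\cdot p'$. It is attained exactly when $z_cs'_c=z_c^+p'_c$ for all $c$. This proves (ii).

The row of $\mathcal Y$ clearly sums to one. So does the row of $\mathcal X$ when $z_c\ge0$, because then $a_c\le q_c$. If $z_c<0$, then (ii) gives $s_c=0$, so $a_c>q_c$ and the row again sums to one. In this last case $a_c>0$ and $s_c=0$, so (i) forces $\lambda=0$. ∎

### B. Establishing the lower bound

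**Lemma 4.2.** *Player $\mathcal Y$ has a feasible strategy with the saddle marginals at level $X$, and it guarantees $V(X)$.*

*Proof.* By (6), Theorem 3.2 applies with $T=1$, $\alpha=0$, $w=s$ and $\zeta=p-s$. This gives the strategy.

Let $\mathcal X$ respond with $(I,x)$. On $c\notin I$, the expected share of $\mathcal Y$ is $p_c+\sigma_c(1-p_c)$. On $c\in I$ with $s_c>0$, it is

$$s_c(1-x_c/b_c)^+\ge s_c-\lambda x_c/v_c.$$

The right side is also a lower bound when $s_c=0$. Multiplying by $v_c$ and summing gives

$$\pi\ge\Phi(p,s,\mathbf 1_I)-\lambda\sum_{c\in I}x_c\ge\Phi(p,s,q)-\lambda X=V(X),$$

by Lemma 4.1(i). ∎

*Remark.* This computation also shows that the lower bound in [9, Thm. 3.1], which we do not use, needs correction. For $v=(1/2,1/3,1/6)$, unit expected budgets and $K=1$, that bound would hold $\mathcal Y$ to $3/10$. Let $\mathcal Y$ select one contest with probabilities $s=(3/5,2/5,0)$ and bid uniformly on $[0,60v_cs_c/7]$. This spends $1$ on average and earns at least $13/30-7/60=19/60$. The proof in [9] takes the conditional mean bid to be the same on every contest, which an expected budget does not require.

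### C. Establishing the upper bound

**Lemma 4.3.** *Any strategy of $\mathcal X$ with the saddle marginals at level $R$ spends at most $R$ in expectation, and holds $\mathcal Y$ to at most $V(R)$.*

*Proof.* By (6), the expected spending is at most $\sum_c a_c+r=R$.

Let $\mathcal Y$ respond with $(J,y)$. On $c\notin J$, its expected share is $\sigma_c(1-q_c)$. On $c\in J$ it never beats a block, because $y_c\le1$. It meets and beats a uniform bid with probability at most $r\lambda y_c/v_c$. Its share there is thus at most

$$1-q_c+z_c^++r\lambda y_c/v_c.$$

Summing, and using $\sum_{c\in J}y_c\le1$ and Lemma 4.1(ii), we obtain

$$\begin{aligned}\pi&\le\sum_c v_c\sigma_c(1-q_c)+\theta\cdot\mathbf 1_J+r\lambda\\&\le\sum_c v_c\sigma_c(1-q_c)+\theta\cdot p+r\lambda\\&=\Phi(p,s,q)-\sum_c a_cv_cs_c-r\sum_c v_cs_c^2+r\lambda.\end{aligned}$$

By Lemma 4.1(i), the last line equals $\Phi(p,s,q)-R\lambda=V(R)$. ∎

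### D. Meeting an integer budget

Theorem 3.2 needs a full unit of budget that is not spent on blocks. When $r<1$, the saddle marginals do not leave one. At an integer level, we can instead concentrate all uniform bids on an event of probability $r$, on which a full unit is available.

**Lemma 4.4.** *Let $R=m$ be a positive integer. There is a random $x\in\mathbb R^C_{\ge0}$, with $\sum_c x_c\le m$ almost surely, such that $x_c$ equals $1$ with probability $\min\{a_c,q_c\}$, is drawn from $\mathrm{Unif}[0,b_c]$ with probability $rs_c$, and is $0$ otherwise.*

*Proof.* If $r\ge1$, then $\sum_c a_c\le m-1$, and Theorem 3.2 applies with $T=m$.

If $r=0$ or $\lambda=0$, there are no uniform bids. The block probabilities lie in $\{\alpha\in[0,1]^C:\sum_c\alpha_c\le m\}$. The vertices of this polytope are the indicators of sets of size at most $m$, so it suffices to block a random such set.

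Now let $0<r<1$ and $\lambda>0$. Lemma 4.1 gives

$$a_c+rs_c\le q_c\le1,\qquad \sum_c s_cb_c=2,\qquad a_c>0\ \Rightarrow\ b_c=1.\tag{7}$$

Also $\sum_c a_c=m-r$. Define

$$L_c=\frac{(a_c-1+r)^+}{r},\qquad H_c=\min\Big\{1-s_c,\frac{a_c}{r}\Big\}.$$

By (7), $0\le L_c\le H_c\le1$. We claim that

$$\sum_c L_c\le m-1\le\sum_c H_c.\tag{8}$$

The left inequality is clear if at most $m-1$ of the $L_c$ are positive. Otherwise,

$$\sum_c L_c\le\frac{m-r-m(1-r)}{r}=m-1.$$

For the right inequality, let $S=\{c:1-s_c<a_c/r\}$. Every $c\in S$ has $a_c>0$, so (7) gives $\sum_{c\in S}s_c\le2$. If $|S|\ge m+1$, then $\sum_c H_c\ge|S|-2\ge m-1$. If $|S|\le m$, then $a_c\le1-rs_c$ gives

$$\sum_c H_c=\sum_{c\in S}(1-s_c)+\frac{m-r-\sum_{c\in S}a_c}{r}\ge|S|-1+\frac{m-|S|}{r}\ge m-1.$$

This proves (8).

We may therefore choose $a'_c\in[L_c,H_c]$ with $\sum_c a'_c=m-1$. Put $a''=(a-ra')/(1-r)$. The bounds on $a'$ give $a''\in[0,1]^C$, and $\sum_c a''_c=m$.

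With probability $1-r$, block a random set of $m$ contests with inclusion probabilities $a''$. With probability $r$, use Theorem 3.2 for the matroid of all subsets, with $T=m$, $\alpha=a'$, $w=s$ and $\zeta=0$. Its hypotheses hold because $a'_c+s_c\le1$, $\sum_c a'_c=m-1$, and the expected total is $m$. Overall, contest $c$ receives a block with probability $a_c=\min\{a_c,q_c\}$ and a uniform bid with probability $rs_c$. ∎

*Proof of Theorem 3.1.* Lemma 4.2 gives a strategy that guarantees $\mathcal Y$ at least $V(X)$ in every instance.

Under (4), Theorem 3.2 with $T=X$ implements the marginals of $\mathcal X$ at level $X$. Lemma 4.3 then proves part 2. At level $\lfloor X\rfloor-1$, inequality (4) is automatic, and the same argument gives $\overline\pi\le V(\lfloor X\rfloor-1)$.

If $\mathcal X$ is unrestricted, let it occupy every contest and bid as in Lemma 4.4 with $m=\lfloor X\rfloor$. Replacing absence by a zero bid cannot help $\mathcal Y$, so Lemma 4.3 shows that this strategy holds $\mathcal Y$ to $V(\lfloor X\rfloor)$. This completes part 3, and gives the value and optimal strategies in part 1. Finally, for unrestricted $\mathcal X$ the minimum in (2) is attained at $q=(1,\dots,1)$. Since $P_{\mathcal Y}$ is closed downward, $s$ ranges over exactly $P_{\mathcal Y}$, and (2) becomes (3). ∎

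## V. Conclusion and Future Work

We solved the Colonel Blotto game with arbitrary values and a matroid restriction on the weaker player at every integer budget ratio, with ties awarded to the stronger player. Under condition (4), the solution extends to all ratios and to restrictions on both players.

When (4) fails and either the ratio is fractional or the stronger player is restricted, we have only the bounds in part 3 of Theorem 3.1. The last example of Section III-C shows that $V(X)$ need not be the value there. Restrictions that are not matroids, such as connected sets of fronts, also remain open, since the coupling theorem does not extend to general set families.

## References

[1] O. Gross and R. Wagner, "A continuous Colonel Blotto game," RAND Memorandum RM-408, 1950.

[2] S. T. Macdonell and N. Mastronardi, "Waging simple wars: a complete characterization of two-battlefield Blotto equilibria," *Economic Theory*, vol. 58, 2015.

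[3] B. Roberson, "The Colonel Blotto game," *Economic Theory*, vol. 29, 2006.

[4] C. Thomas, "N-dimensional Blotto game with heterogeneous battlefield values," *Economic Theory*, vol. 65, 2018.

[5] S. Hart, "Discrete Colonel Blotto and General Lotto games," *International Journal of Game Theory*, vol. 36, 2008.

[6] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, 2021.

[7] V. Perchet, P. Rigollet, and T. Le Gouic, "An algorithmic solution to the Blotto game using multi-marginal couplings," arXiv:2202.07318, 2022.

[8] M. Bichler and A. Ghosh, "Efficient equilibrium computation in Colonel Blotto games," arXiv:2611.05221, 2026.

[9] K. Paarporn and J. R. Marden, "Beyond arbitrary allocations: Security values in constrained General Lotto games," arXiv:2604.06329, 2026.

[10] B. Wang and R. Wang, "Joint mixability," *Mathematics of Operations Research*, vol. 41, 2016.

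[11] S. Hart, "Allocation games with caps: from Captain Lotto to all-pay auctions," *International Journal of Game Theory*, vol. 45, 2016.

[12] I. M. Gelfand, R. M. Goresky, R. D. MacPherson, and V. V. Serganova, "Combinatorial geometries, convex polyhedra, and Schubert cells," *Advances in Mathematics*, vol. 63, 1987.

## Appendix

### A. Proof of Theorem 3.2

We use two published results.

- The *bases* of a matroid are its maximal sets, and its *base polytope* is the convex hull of their indicators. Every edge of this polytope joins two bases that differ by exchanging one element [12].
- Laws with nonincreasing densities on supports $[0,\beta_i]$, whose means sum to $t$, admit a coupling with constant sum if and only if $\max_i\beta_i\le t\le\sum_i\beta_i-\max_i\beta_i$ [10, Thm. 3.2].

We need the second in the following form.

**Lemma A.1.** *Consider finitely many laws whose means sum to $t>0$. If each is a finite mixture of laws $\mathrm{Unif}[0,b]$ with $0\le b\le t$, they admit a coupling with constant sum $t$.*

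*Proof.* Suppose first that there are no atoms at zero. The densities are nonincreasing, and their supports $[0,\beta_i]$ satisfy $\beta_i\le t$. Each mean is at most $\beta_i/2$, so $\sum_i\beta_i-\max_i\beta_i\ge2t-t=t$. The cited theorem applies.

In general, replace $\delta_0$ by $\mathrm{Unif}[0,\varepsilon]$ with $0<\varepsilon\le t$, which can only raise the means. The resulting couplings live on a common compact set. A weak subsequential limit as $\varepsilon\to0$ has the required marginals and sum. ∎

**Reduction to a base polytope.** Replace each contest $c$ by three copies, of which at most one may be chosen: a block, a uniform element of length $b_c$, and a uniform element of length $0$. This parallel extension is a matroid. The weights $\alpha_c,w_c,\zeta_c$ lie in its polytope, as one sees by drawing a set with inclusion probabilities $\alpha+w+\zeta$ and then choosing a copy of each member.

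We next add two kinds of auxiliary elements. First, add unconstrained uniform elements of weight one, with lengths in $[0,1]$, until the expected total is exactly $T$. Second, if the bases now have size $N$, add $N$ unconstrained elements of length $0$, and keep only the sets of size at most $N$. The result is again a matroid. Every previously feasible set extends to a basis using these last elements, so the weights extend to a point of the base polytope $\mathcal B$. Discarding the auxiliary elements at the end preserves feasibility and cannot raise the total.

For $u\in\mathcal B$, let $A(u)$ be the total weight on blocks. Let $M(u)$ be the expected total bid, counting $1$ for a block and $b_e/2$ for a uniform element $e$ of length $b_e$. With $k=\lfloor T\rfloor-1$, our weight vector lies in the polytope

$$Q=\{u\in\mathcal B:\ M(u)=T,\ A(u)\le k\}.$$

Call $u$ *realizable* if there is a random basis, with bids totaling $T$ almost surely, in which each element $e$ appears with probability $u_e$ and, given that it appears, has its prescribed law. Mixing such constructions shows that the realizable points form a convex set. It therefore suffices to realize the vertices of $Q$.

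**Lemma A.2.** *Every vertex $u$ of $Q$ has one of the following forms.*

*(A) It is a convex combination of two bases, possibly equal, with the same number $j\le k$ of blocks. Their sets of uniform elements are equal or differ by one exchange.*

*(B) It equals $(1-h)\mathbf 1_{B\cup\{e\}}+h\mathbf 1_{B\cup\{f\}}$, where $0<h<1$, both sets are bases, $e$ is a block, and $f$ is uniform. The basis $B\cup\{e\}$ has $j\le k$ blocks.*

*Proof.* Let $F$ be the face of $\mathcal B$ with $u$ in its relative interior. The constraint $M=T$, together with $A=k$ if that is tight, must determine $u$ within the affine hull of $F$. Hence $\dim F\le2$. If $\dim F=2$, then $A(u)=k$ and $A$ is not constant on $F$.

If $F$ is a point, or an edge that exchanges two elements of the same kind, then (A) holds. If $F$ is an edge that exchanges a block and a uniform element, then (B) holds, because $j-h=A(u)\le k$ implies $j\le k$.

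Now let $\dim F=2$. The affine hull of $F$ projects injectively onto some pair of coordinates, and the vertices of $F$ project into $\{0,1\}^2$. So $F$ is a triangle or a parallelogram.

In a triangle the vertices are pairwise adjacent, so their block counts take two consecutive values. Then $A(u)$ is not an integer, a contradiction.

In a parallelogram, the two edge directions exchange pairs $\{e_1,e_2\}$ and $\{f_1,f_2\}$. These pairs are disjoint, since all four vertices are $0/1$ vectors. Hence

$$u=\mathbf 1_B+\omega\mathbf 1_{\{e_1\}}+(1-\omega)\mathbf 1_{\{e_2\}}+\omega'\mathbf 1_{\{f_1\}}+(1-\omega')\mathbf 1_{\{f_2\}}$$

with $0<\omega,\omega'<1$. Since $A$ is not constant on $F$, at least one pair consists of a block and a uniform element. Since $A(u)$ is an integer, both pairs do. Label the blocks $e_1$ and $f_1$. Integrality then gives $\omega+\omega'=1$. Thus $u$ is a convex combination of the bases $B\cup\{e_1,f_2\}$ and $B\cup\{e_2,f_1\}$, and (A) holds. ∎

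**Lemma A.3.** *Vertices of form (A) are realizable.*

*Proof.* The uniform elements have expected total $t=T-j\ge1$, and every length is at most $1$. If both bases have the same uniform elements, couple these by Lemma A.1 and draw the basis independently.

Otherwise, suppose the first basis has probability $\omega$ and contains a uniform element $e$ where the second contains $f$. Represent these two elements by one variable with law $\omega\,\mathrm{Unif}[0,b_e]+(1-\omega)\mathrm{Unif}[0,b_f]$. By Lemma A.1, couple it with the common uniform elements so that the sum is $t$. Then draw its mixture component from the conditional law given its value, and select the corresponding basis. Every element has the required law, and the total is $j+t=T$. ∎

In form (B), the uniform bids must rise by exactly one unit when the block is missing. We arrange this by conditioning them on shortened intervals. Bichler and Ghosh [8] use a conditioning of this kind to handle an atom at zero.

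**Lemma A.4.** *Vertices of form (B) are realizable.*

*Proof.* Let $b_1,\dots,b_n$ be the positive lengths of the uniform elements of $B$. Elements of length zero always bid zero. Let $\beta$ be the length of $f$, and put

$$t=T-j\ge1,\qquad g=1-\tfrac\beta2\in\big[\tfrac12,1\big],\qquad d=t-1+\beta+2hg.$$

Then $d\ge\beta+h$, and the equation $M(u)=T$ becomes

$$\sum_i b_i=2(t+hg)=d-\beta+t+1.\tag{9}$$

We first choose lengths $\ell_i$ such that

$$hb_i\le\ell_i\le\min\{b_i,d\},\qquad \sum_i\ell_i=2d-\beta=2(t-g+2hg).\tag{10}$$

Each interval is nonempty, since $hb_i\le b_i$ and $hb_i\le h\le d$. The lower endpoints sum to at most the target, because

$$2(t-g+2hg)-2h(t+hg)=2(1-h)\big(t-(1-h)g\big)\ge0.$$

The upper endpoints sum to at least the target, as three cases show.

- If at least two of the $b_i$ exceed $d$, the sum is at least $2d$.
- If exactly one does, then by (9) the sum is at least $\sum_i b_i-1+d=2d-\beta+t$.
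- If none does, the sum is $2(t+hg)\ge2(t-g+2hg)$.

So lengths satisfying (10) exist.

With probability $h$, select $B\cup\{f\}$. Take $\eta_i\sim\mathrm{Unif}[0,\ell_i]$ and $\eta_f\sim\mathrm{Unif}[0,\beta]$. Their means sum to $d$ and their lengths are at most $d$, so Lemma A.1 couples them with sum $d$. Bid $b_i-\eta_i$ on element $i$ and $\beta-\eta_f$ on $f$. By (9), these bids total $t+1$. With the $j-1$ blocks, the total is $T$.

With probability $1-h$, select $B\cup\{e\}$, and give element $i$ the law

$$G_i=\frac{\mathrm{Unif}[0,b_i]-h\,\mathrm{Unif}[b_i-\ell_i,b_i]}{1-h}.$$

Since $\ell_i\ge hb_i$, its density is a nonnegative, nonincreasing step function. So $G_i$ is a mixture of $\mathrm{Unif}[0,b_i-\ell_i]$ and $\mathrm{Unif}[0,b_i]$. In the previous event, the bids on elements $1,\dots,n$ had expected total $t+1-\beta/2=t+g$. The means of the $G_i$ therefore sum to

$$\frac{(t+hg)-h(t+g)}{1-h}=t\ge1.$$

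Lemma A.1 couples them with sum $t$. With the $j$ blocks, the total is again $T$.

Averaged over the two events, element $i$ has law $\mathrm{Unif}[0,b_i]$. Element $f$, when present, has law $\mathrm{Unif}[0,\beta]$. Hence $u$ is realizable. ∎

Lemmas A.2–A.4 realize every vertex of $Q$, which proves Theorem 3.2.

### B. Proofs of the corollaries

*Proof of Corollary 3.1.* The value is (3) with $P_{\mathcal Y}=[0,1]^C$. For $\mu>0$ and $0<t\le1$, consider $p'_c=t\min\{1,\mu/v_c\}$. It satisfies

$$\sum_c v_cp'_c=t\sum_c\min\{v_c,\mu\},\qquad \max_c v_cp'_c\le t\mu,\qquad \tfrac12\sum_c v_c(p'_c)^2=t^2\mu\rho(\mu).\tag{11}$$

Taking $t=1/\max\{1,\rho(\mu)\}$ gives $\lambda(p')\le t\mu$. So $V(X)$ is at least the stated ratio for every $\mu$.

For the converse, note that $V(X)>0$: the point $p_c=\varepsilon/v_c$ has objective $\varepsilon(C-X)$ for small $\varepsilon$. Let $p$ be optimal, so that $\lambda=\lambda(p)>0$. Since $p_c\le\min\{1,\lambda/v_c\}$, there is $t\in(0,1]$ for which $p'_c=\min\{t,\lambda/v_c\}$ satisfies $\sum_c v_cp'_c=\sum_c v_cp_c$. Wherever $p'_c<t$, we have $p_c\le p'_c$. Hence

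$$\sum_c v_c\big(p_c^2-(p'_c)^2\big)\ge2\sum_c v_cp'_c(p_c-p'_c)\ge2t\sum_c v_c(p_c-p'_c)=0.$$

Put $\mu=\lambda/t$. Then (11) gives $t^2\mu\rho(\mu)\le\lambda=t\mu$, so $t\le1/\max\{1,\rho(\mu)\}$. Since $V(X)=t\big(\sum_c\min\{v_c,\mu\}-X\mu\big)$ is positive, it is at most the stated ratio at this $\mu$. ∎

*Proof of Corollary 3.2.* Take $p_c=s_c=(1-\tau/v_c)^+/X$, $q_c=1$, $a=0$ and $r=X$. The vector $s$ maximizes $\sum_c v_c(s_c-Xs_c^2/2)$ over $P_{\mathcal Y}$, with $\tau$ as the multiplier of the constraint $\sum_c s_c\le K$. The vector $q$ minimizes $\Phi$. Condition (5) says that $\lambda(s)=\frac12\sum_c v_cs_c^2$, so $(a,r)$ minimizes $\Psi$. This is therefore a saddle point, and it satisfies (4). Substituting it into $\Psi$ gives the value. ∎

*Proof of Corollary 3.3.* Take the constant vectors $p_c=\bar p$, $s_c=\bar s$ and $q_c=\bar q$, with $a=0$ and $r=X$. The coefficients of the $q_c$ in $\Phi$ are equal and nonpositive, so $q$ is a minimizer. The hypotheses give $\bar s\ge2/C$, so $\lambda(s)=\bar s^2/2$ and $(a,r)$ is a minimizer. For these dual variables, $\Psi$ is concave, symmetric in the contests, and nondecreasing in $p$. It is therefore maximized at constant vectors with $p_c=\bar p$ and $s_c=\min\{\bar p,\bar q/X\}$. This is a saddle point satisfying (4), and substitution gives the value. ∎
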